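# An Elementary Proof of Asymptotic Normality for Genetic Relatedness Estimators in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the weighted debiased estimators of genetic covariance and genetic variance proposed for binary traits by Ma, Guo, Cai and Li. We give a short, self-contained proof of their asymptotic normality and rates of convergence. Given the initial Lasso fit, each estimator is an average of independent variables, whose mean and variance follow from one exact formula for the weighted logistic residual. The only property of the Lasso that is needed, its $\ell_2$ error bound, is proved by Markov's inequality and randomized rounding, without empirical process theory or restricted strong convexity. The argument requires fewer conditions than the original one and removes a factor $\sqrt{\log n}$ from the remainder.

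*KEY WORDS:* Berry–Esseen bound; Debiased estimator; Genetic covariance; Hellinger distance; Logistic Lasso.

## 1 Introduction

Many complex diseases are influenced by overlapping sets of genetic variants, and genome-wide association data make it possible to measure this overlap. Common tools include mixed-effects models (Lee et al., 2012) and linkage disequilibrium score regression (Bulik-Sullivan et al., 2015). For sparse fixed effects and continuous traits, Guo et al. (2019) and Cai and Guo (2020) studied bias-corrected estimators of bilinear and quadratic functionals.

For two binary traits $y$ and $w$, Ma, Guo, Cai and Li (2024), hereafter MGCL, considered the models
$$
P(y=1\mid X)=h(\alpha+X^\top\beta),\qquad P(w=1\mid X)=h(\zeta+X^\top\gamma),\qquad h(t)=\frac{e^t}{1+e^t},\tag{1.1}
$$
where $X\in\mathbb R^p$ has covariance matrix $\Sigma$ and $\beta,\gamma$ are sparse. They constructed estimators of the genetic covariance $\beta^\top\Sigma\gamma$ and the genetic variance $\beta^\top\Sigma\beta$. Their main theorem (Theorem 4 in the arXiv version, whose numbering we follow) splits the error into a small remainder and an asymptotically normal term. Their rates, confidence intervals and tests all rest on it.

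The original proof expands the error into four random terms. It controls them with maximal inequalities over samples and coordinates, a case analysis of the Taylor remainder, and a separate lemma on the variance. It also imports $\ell_1$, $\ell_2$ and prediction bounds for the logistic Lasso from Cai, Guo and Ma (2023). Miles and Bhattacharya (2026) use a similar expansion for dependent outcomes. The Lasso bounds are themselves a substantial part of the work. Under random design they are usually obtained from empirical process theory (van de Geer, 2008; Negahban et al., 2012; Alquier et al., 2019), while the self-concordance argument of Bach (2010) requires stronger sparsity.

This paper proves the whole theorem, including the Lasso bound, by two elementary arguments. Both build on earlier ideas.

The first is to center the estimator at its conditional mean, so that the remainder is an expectation and Hölder's inequality bounds it. Conditioning on a preliminary sample in this way is standard in semiparametric inference (Schick, 1986; Chernozhukov et al., 2018, 2021). In genetics, Wang, Li and Li (2021) obtained a remainder of the same order as ours for a different functional, the covariance of the conditional means. Their estimator has no inverse weights, and their normal limit assumes genetic variances bounded away from zero. Here the weights are unbounded and the signal may vanish. One formula for the weighted residual handles both difficulties.

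The second is to bound the likelihood ratio on a lattice through the Hellinger affinity, and to extend the bound by unbiased rounding. This method is due to Barron and Cover (1991), Barron et al. (2008) and Chatterjee and Barron (2014). For $\ell_1$ penalties it gives risk bounds proportional to $\sqrt{\log p/n}$ times the $\ell_1$ norm of the parameter. We center the lattice at the true parameter, which yields the faster sparse rate.

Throughout, $\dot h=h(1-h)$, $\Phi$ is the standard normal distribution function, and $\|V\|_{L^q}=(E|V|^q)^{1/q}$. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ depends only on the constants in our conditions and on any fixed moment order. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$. All statements are for sufficiently large $n$ and $p$.

## 2 Estimation of Genetic Relatedness

### 2.1 Data and Sample Splitting

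We use the setting of MGCL's theorems. The data consist of two independent parts $\mathcal D_1$ and $\mathcal D_2$. Each contains $n_1$ observations $(y_i,X_i)$ of the first trait and $n_2$ observations $(w_i,Z_i)$ of the second. All observations are independent and follow (1.1), and all covariate vectors have the law of $X$. Put $N=n_1+n_2$.

From $\mathcal D_1$ one computes the logistic Lasso
$$
(\widehat\alpha,\widehat\beta)\in\mathop{\arg\min}_{a,b}\ \frac1{n_1}\sum_{i=1}^{n_1}\Big\{\log\big(1+e^{a+X_i^\top b}\big)-y_i(a+X_i^\top b)\Big\}+\lambda(|a|+\|b\|_1),\tag{2.1}
$$
and likewise $(\widehat\zeta,\widehat\gamma)$ for the second trait.

### 2.2 Weighted Residuals and the Estimators

Define the weighted residual $\psi(y,t)=\{y-h(t)\}/\dot h(t)$. From $\mathcal D_2$ one computes $\widehat\Sigma=N^{-1}(\sum_iX_iX_i^\top+\sum_iZ_iZ_i^\top)$ and
$$
S_1=\frac1{n_1}\sum_{i=1}^{n_1}\psi(y_i,\widehat\alpha+X_i^\top\widehat\beta)X_i,\qquad
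S_2=\frac1{n_2}\sum_{i=1}^{n_2}\psi(w_i,\widehat\zeta+Z_i^\top\widehat\gamma)Z_i .
$$
Both targets, and the corresponding estimators of MGCL, have the form
$$
\xi=\beta^\top\Sigma g,\qquad \widehat\xi=\widehat\beta^\top\widehat\Sigma\widehat g+a_1^\top S_1+a_2^\top S_2.\tag{2.2}
$$
The table gives the two choices and defines the signal size $U$. The functional $\gamma^\top\Sigma\gamma$ is symmetric to the second row.

| Target $\xi$ | $g$ | $\widehat g$ | $a_1$ | $a_2$ | $U$ |
|---|---|---|---|---|---|
| $\beta^\top\Sigma\gamma$ | $\gamma$ | $\widehat\gamma$ | $\widehat\gamma$ | $\widehat\beta$ | $\max(\lVert\beta\rVert_2,\lVert\gamma\rVert_2)$ |
| $\beta^\top\Sigma\beta$ | $\beta$ | $\widehat\beta$ | $2\widehat\beta$ | $0$ | $\lVert\beta\rVert_2$ |

With expectations taken given $\mathcal D_1$, set
$$
v^2=\frac N{n_1}E\{\eta_1(a_1^\top X)^2\}+\frac N{n_2}E\{\eta_2(a_2^\top Z)^2\}+\operatorname{Var}(\widehat\beta^\top XX^\top\widehat g),\tag{2.3}
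$$
where
$$
\eta_1=\frac{\dot h(\alpha+X^\top\beta)}{\dot h(\widehat\alpha+X^\top\widehat\beta)^2},\qquad \eta_2=\frac{\dot h(\zeta+Z^\top\gamma)}{\dot h(\widehat\zeta+Z^\top\widehat\gamma)^2}.
$$
For the two rows of the table, (2.3) gives exactly the variances $v^2$ and $v_\beta^2$ of MGCL.

## 3 Theoretical Properties

### 3.1 Rates of Convergence and Optimality

Let $k=\max(\|\beta\|_0,\|\gamma\|_0)\ge1$ and $\varepsilon_n=\sqrt{k\log p/n}$. We impose three conditions.

**(C1)** $EX=0$, and there are constants $K,M\ge1$ such that $E\exp\{(u^\top X)^2/K^2\}\le2$ for all unit vectors $u$ and the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

**(C2)** $|\alpha|$, $|\zeta|$, $\|\beta\|_2$ and $\|\gamma\|_2$ are bounded by a constant.

**(C3)** $n_1\asymp n_2\asymp n$, $k\ll n/\log p$, and $\lambda=C_\lambda\sqrt{\log p/n}$ for a constant $C_\lambda$ large enough that $\lambda\ge(7+K^2)\sqrt{\log p/\min(n_1,n_2)}$.

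Conditions (C1) and (C2) are (A1) and (A3) of MGCL. Condition (C3) makes their unspecified tuning constant explicit and relaxes their requirement $k\lesssim n/(\log p\log n)$.

**Theorem 1 (Rates of Convergence).** *Assume (C1)–(C3). For any $t>0$, with probability at least $1-t^{-2}-p^{-1}-n^{-1/3}$, both estimators in (2.2) satisfy*
$$
|\widehat\xi-\xi|\lesssim\frac{tU}{\sqrt n}+\frac{k\log p}{n}.
$$

This implies Theorem 1 of MGCL, where the last term carries the factor $1+U\sqrt{\log n}$. Their Theorem 2 states a minimax lower bound for the covariance over the class $U\le L_n$. That bound has order $L_n/\sqrt n+k\log p/n$ when the design is Gaussian, $\varepsilon_n\lesssim L_n\lesssim1$, and $k\lesssim p^\nu$ for some $\nu<1/2$. Theorem 1 matches it with no logarithmic loss. The lower bound is not used in our proofs.

### 3.2 Asymptotic Normality

Our main result concerns the decomposition
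$$
\widehat\xi-\xi=A_n+B_n,\qquad A_n=E(\widehat\xi\mid\mathcal D_1)-\xi,\qquad B_n=\widehat\xi-E(\widehat\xi\mid\mathcal D_1).
$$
For a random variable $V$, let $\Delta(V)=\sup_\tau|P(V\le\tau\mid\mathcal D_1)-\Phi(\tau)|$.

**Theorem 2 (Asymptotic Normality).** *Assume (C1)–(C3). There is an event $\mathcal E$, determined by $\mathcal D_1$ and of probability $1-O(p^{-2})$, on which the following hold for both estimators in (2.2).*

1. *$|A_n|\lesssim k\log p/n$.*
2. *If $U\gg\varepsilon_n$, then $v\asymp U$ and $\Delta(\sqrt NB_n/v)\lesssim\varepsilon_n\to0$.*
3. *If $k\ll U\sqrt n/\log p$, then*
$$
\Delta\bigg(\frac{\sqrt N(\widehat\xi-\xi)}{v}\bigg)\lesssim\frac{k\log p}{U\sqrt n}\to0 .
$$

Theorem 2 contains both parts of Theorem 4 of MGCL. That theorem additionally assumes their moment condition (A2), $k\lesssim n/(\log p\log n)$, and $\min(\|\beta\|_2,\|\gamma\|_2)\gg\varepsilon_n$, which implies $U\gg\varepsilon_n$. Its conclusions are:

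- a remainder of order $(1+U\sqrt{\log n})k\log p/n$, with probability at least $1-p^{-c}-n^{-c}$;
- conditional asymptotic normality of the other term, scaled by $\sqrt N/v$;
- conditional asymptotic normality of $\sqrt N(\widehat\xi-\xi)/v$ when $k\ll U\sqrt n/\{(1+U\sqrt{\log n})\log p\}$.

These follow from statements 1, 2 and 3, respectively.

## 4 Discussion

The proof of Theorem 2 uses the initial estimators only through their $\ell_2$ errors. It therefore applies to any fit from $\mathcal D_1$ with error $O(\varepsilon_n)$, sparse or not. Like the original proof, it relies on sample splitting.

The genetic correlation $R$ is a separate matter, because the fluctuation of its estimated denominator cannot be ignored in general. For example, take a Gaussian design, $\beta=\gamma$, $\|\beta\|_2=1$ and $k\log p\ll\sqrt n$, so that $R=1$. Write $\widehat\xi_{12},\widehat\xi_{11},\widehat\xi_{22}$ for the covariance and variance estimators, and put $b=\widehat\beta-\widehat\gamma$. By Lemma 1 and (S1.2) below, on $\mathcal E$ each $b^\top S_j$ has conditional mean $O(\varepsilon_n^2)$ and variance $O(\varepsilon_n^2/n)$. Hence
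$$
\widehat\xi_{11}+\widehat\xi_{22}-2\widehat\xi_{12}=b^\top\widehat\Sigma b+2b^\top(S_1-S_2)=O_P(\varepsilon_n^2).
$$
Theorem 1 gives $(\widehat\xi_{11}^{1/2}-\widehat\xi_{22}^{1/2})^2=O_P(1/n)$. Subtracting shows that $\widehat\xi_{12}/(\widehat\xi_{11}\widehat\xi_{22})^{1/2}-1=o_P(n^{-1/2})$. The nondegenerate limit for this ratio stated in Theorem 5 of MGCL thus needs a further restriction or a different variance, and we do not claim it.

# Supplement

## S1 Proofs of Main Results

### S1.1 Proof of Theorem 2

We begin with two lemmas, both proved in Section S2.

**Lemma 1.** *Under (C1)–(C3), there is an event $\mathcal E$, determined by $\mathcal D_1$ and of probability $1-O(p^{-2})$, on which*
$$
|\widehat\alpha-\alpha|+\|\widehat\beta-\beta\|_2+|\widehat\zeta-\zeta|+\|\widehat\gamma-\gamma\|_2\lesssim\varepsilon_n .
$$

**Lemma 2.** *Let $s,t\in\mathbb R$, $d=s-t$ and $y\sim\mathrm{Bernoulli}(h(s))$. Then*
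$$
1\le|\psi(y,t)|\le1+e^{|t|},\qquad |E\psi(y,t)-d|\le d^2e^{|d|},\qquad \operatorname{Var}\psi(y,t)=\dot h(s)/\dot h(t)^2 .
$$

Write $x=(1,X^\top)^\top$. For fixed $q\ge1$ and $c>0$, both $|s|^q$ and $e^{c|s|}$ are $O(e^{s^2/K^2})$. Hence (C1) gives, for $u\in\mathbb R^{p+1}$,
$$
\|u^\top x\|_{L^q}\lesssim\|u\|_2,\qquad\text{and}\qquad \big\|e^{|u^\top x|}\big\|_{L^q}\lesssim1\ \text{ if }\|u\|_2\lesssim1.\tag{S1.1}
$$

From now on we condition on a realization of $\mathcal D_1$ in $\mathcal E$. Consider a generic observation of trait $j\in\{1,2\}$ in $\mathcal D_2$. Let $X^{(j)}$ be its covariate vector, $\psi_j$ its weighted residual, and $d_j$ its true log-odds minus its fitted log-odds. Put $m_j=E(\psi_j\mid X^{(j)})$. By Lemma 2, $\eta_j=\operatorname{Var}(\psi_j\mid X^{(j)})$. The two lemmas, (S1.1) and Hölder's inequality give, for every fixed $q$,
$$
\|\psi_j\|_{L^q}\lesssim1,\qquad \|m_j-d_j\|_{L^q}\lesssim\varepsilon_n^2,\qquad \|m_j\|_{L^q}\lesssim\varepsilon_n .\tag{S1.2}
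$$

Let $r_j=N/n_j\asymp1$ and define
$$
G_j=a_j^\top X^{(j)},\qquad Q_j=(\widehat\beta^\top X^{(j)})(\widehat g^\top X^{(j)}),\qquad W_j=Q_j+r_jG_j\psi_j .
$$
By (2.2), $\widehat\xi$ is the average of $N$ independent variables, of which $n_j$ are distributed as $W_j$.

Put $\widehat U=\|a_1\|_2+\|a_2\|_2$. For both estimators, $\|\widehat\beta\|_2\le\widehat U$ and $\|\widehat g\|_2\lesssim1$. Hölder's inequality and Lemma 1 therefore give
$$
\|G_j\|_{L^q}+\|Q_j\|_{L^q}+\|W_j\|_{L^q}\lesssim\widehat U,\qquad U-O(\varepsilon_n)\le\widehat U\le2U+O(\varepsilon_n).\tag{S1.3}
$$

**The mean.** We have $E\widehat\xi=\widehat\beta^\top\Sigma\widehat g+\sum_jE(G_jm_j)$. Since $EX=0$, the intercepts do not contribute to $E(G_jd_j)$. Thus, for both estimators,
$$
\sum_jE(G_jd_j)=a_1^\top\Sigma(\beta-\widehat\beta)+a_2^\top\Sigma(\gamma-\widehat\gamma)=\widehat g^\top\Sigma(\beta-\widehat\beta)+\widehat\beta^\top\Sigma(g-\widehat g).
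$$
It follows that
$$
A_n=-(\widehat\beta-\beta)^\top\Sigma(\widehat g-g)+\sum_jE\{G_j(m_j-d_j)\}=O(\varepsilon_n^2),
$$
by Lemma 1, (S1.2) and (S1.3). This is statement 1.

**The variance.** Let $\sigma^2=N\operatorname{Var}(\widehat\xi)=\sum_jr_j^{-1}\operatorname{Var}(W_j)$, so that $\sigma\lesssim\widehat U$. The law of total variance gives
$$
\sigma^2=\sum_jr_jE(\eta_jG_j^2)+\sum_jr_j^{-1}\operatorname{Var}(Q_j+r_jG_jm_j)=v^2+O(\widehat U^2\varepsilon_n).
$$
The last equality holds because $\|G_jm_j\|_{L^2}\lesssim\widehat U\varepsilon_n$, $\|Q_j\|_{L^2}\lesssim\widehat U$, $\sum_jr_j^{-1}=1$, and $Q_1,Q_2$ have the same law.

For a lower bound, $|\psi_j|\ge1$ implies $\eta_j\ge1-m_j^2$. Since $r_j\ge1$,
$$
v^2\ge\sum_jE\{G_j^2(1-m_j^2)\}\ge\frac{\widehat U^2}{2M}-O(\widehat U^2\varepsilon_n^2).
$$
As $\varepsilon_n\to0$, we conclude that whenever $\widehat U>0$,
$$
\sigma\asymp v\asymp\widehat U,\qquad v/\sigma=1+O(\varepsilon_n).\tag{S1.4}
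$$

**Normal approximation.** We use the Berry–Esseen theorem (Feller, 1971, Section XVI.5). It states that if $V_i$ are independent and centered with $s^2=\sum_iEV_i^2\in(0,\infty)$, then
$$
\sup_\tau\Big|P\Big(\sum_iV_i\le s\tau\Big)-\Phi(\tau)\Big|\le6s^{-3}\sum_iE|V_i|^3.
$$
Apply it to the $N$ centered summands of $\widehat\xi$. Whenever $\widehat U>0$, (S1.3) and (S1.4) give
$$
\Delta(\sqrt NB_n/\sigma)\lesssim\frac{N\widehat U^3}{(N\sigma^2)^{3/2}}\lesssim n^{-1/2}.\tag{S1.5}
$$
By the mean value theorem, for $a\in\mathbb R$ and $b\in[1/2,2]$,
$$
\sup_\tau|\Phi(b\tau-a)-\Phi(\tau)|\lesssim|b-1|+|a|.\tag{S1.6}
$$

If $U\gg\varepsilon_n$, then $\widehat U\asymp U>0$ by (S1.3). Statement 2 follows from (S1.4)–(S1.6) with $b=v/\sigma$ and $a=0$, since $n^{-1/2}\le\varepsilon_n$.

The hypothesis of statement 3 implies $U\gg k\log p/\sqrt n\ge\varepsilon_n$. Take the same $b$ and $a=\sqrt NA_n/\sigma$. Both $|a|$ and $\varepsilon_n$ are $O\{k\log p/(U\sqrt n)\}$, the latter because $U\lesssim1$. This proves statement 3. $\square$

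### S1.2 Proof of Theorem 1

Condition on a realization of $\mathcal D_1$ in $\mathcal E$, so that $|A_n|\lesssim\varepsilon_n^2$. If $\widehat U=0$, then $B_n=0$ by (S1.3). Otherwise take $\tau=2\min(t,\sqrt{\log p})$. By (S1.5) and the bound $2\{1-\Phi(\tau)\}\le e^{-\tau^2/2}$,
$$
P\big(|B_n|>\tau\sigma/\sqrt N\mid\mathcal D_1\big)\le\frac1{2t^2}+p^{-2}+O(n^{-1/2}).
$$
Since $\sigma\lesssim U+\varepsilon_n$,
$$
\frac{\tau\sigma}{\sqrt N}\lesssim\frac{tU}{\sqrt n}+\varepsilon_n\sqrt{\frac{\log p}{n}}\le\frac{tU}{\sqrt n}+\varepsilon_n^2 .
$$
For the two estimators together, the failure probability is at most $t^{-2}+O(p^{-2}+n^{-1/2})$, including the probability of $\mathcal E^c$. $\square$

## S2 Proofs of Auxiliary Lemmas

### S2.1 Proof of Lemma 1

By symmetry it suffices to treat the first trait. Let $\theta=(\alpha,\beta^\top)^\top$, and let $x_i=(1,X_i^\top)^\top$ for the observations in $\mathcal D_1$. For $u\in\mathbb R^{p+1}$, let $f_u(\cdot\mid x)$ be the Bernoulli mass function with log-odds $(\theta+u)^\top x$. Define
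$$
\ell(u)=\frac1{n_1}\sum_{i=1}^{n_1}\log\frac{f_0(y_i\mid x_i)}{f_u(y_i\mid x_i)},\qquad \rho(u)=\min(\|u\|_2,1),\qquad \delta=\sqrt{\frac{\log p}{n_1}}.
$$
We show that, for a constant $\kappa>0$ and with probability $1-O(p^{-2})$,
$$
\kappa\rho(u)^2\le\ell(u)+\lambda\|u\|_1\qquad\text{for all }u\in\mathbb R^{p+1}.\tag{S2.1}
$$

This inequality implies the lemma. Take $u=(\widehat\alpha,\widehat\beta^\top)^\top-\theta$. By (2.1), $\ell(u)\le\lambda(\|\theta\|_1-\|\theta+u\|_1)$. Since $|a|+|b|-|a+b|\le2\min(|a|,|b|)$ and $\theta$ has at most $k+1$ nonzero entries,
$$
\kappa\rho(u)^2\le2\lambda\sum_j\min(|\theta_j|,|u_j|)\le2\lambda\sqrt{k+1}\,\min(\|\theta\|_2,\|u\|_2).
$$
The right side tends to zero by (C2) and (C3). Hence $\rho(u)=\|u\|_2$, and then $\|u\|_2\le2\lambda\sqrt{k+1}/\kappa\lesssim\varepsilon_n$. It remains to prove (S2.1).

**Step 1: A single point.** Fix $u\ne0$ and consider the squared Hellinger distance
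$$
H(u)=\frac12E\sum_{y\in\{0,1\}}\Big\{\sqrt{f_u(y\mid x)}-\sqrt{f_0(y\mid x)}\Big\}^2\ge\frac14E\big\{h(\theta^\top x+u^\top x)-h(\theta^\top x)\big\}^2 .
$$
The variable $V=(u^\top x)^2$ has $EV\ge\|u\|_2^2/M$ by (C1) and $EV^2\lesssim\|u\|_2^4$ by (S1.1). The Paley–Zygmund inequality, $P(V\ge EV/2)\ge(EV)^2/(4EV^2)$, gives a constant $c\in(0,1)$ with $P(|u^\top x|\ge c\|u\|_2)\ge2c$. Chebyshev's inequality and (C2) give a constant $T$ with $P(|\theta^\top x|>T)\le c$.

The function $h$ is increasing, with slope at least $\dot h(T+1)$ on $[-T-1,T+1]$. So, with probability at least $c$,
$$
|h(\theta^\top x+u^\top x)-h(\theta^\top x)|\ge\dot h(T+1)\min(|u^\top x|,1)\ge c\,\dot h(T+1)\rho(u).
$$
Thus $H(u)\ge\kappa\rho(u)^2$ with $\kappa=c^3\dot h(T+1)^2/4\le1/2$. By independence,
$$
Ee^{-n_1\ell(u)/2}=\{1-H(u)\}^{n_1}\le e^{-n_1\kappa\rho(u)^2}.\tag{S2.2}
$$

**Step 2: A lattice.** Let $u=\delta z$ with $z\in\mathbb Z^{p+1}\setminus\{0\}$. By (S2.2) and Markov's inequality, the bound
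$$
2\kappa\rho(u)^2\le\ell(u)+6\delta\|u\|_1\tag{S2.3}
$$
fails with probability at most $e^{-3n_1\delta\|u\|_1}=p^{-3\|z\|_1}$. These probabilities sum to
$$
\Big(1+\frac2{p^3-1}\Big)^{p+1}-1=O(p^{-2}),
$$
and (S2.3) is trivial at $u=0$.

Markov's inequality and (C1) also give $P(\sum_iX_{ij}^2>K^2n_1)\le(2/e)^{n_1}$ for each coordinate $j$. Since $\log p\ll n$ and $K\ge1$, there is an event of probability $1-O(p^{-2})$ on which (S2.3) holds throughout $\delta\mathbb Z^{p+1}$ and
$$
\max_j\frac1{n_1}\sum_ix_{ij}^2\le K^2.\tag{S2.4}
$$

**Step 3: Rounding.** Fix data in this event and any $u\in\mathbb R^{p+1}$. Independently round each $u_j$ to one of its two neighboring multiples of $\delta$, with probabilities that preserve its mean. Call the result $\widetilde u$, and write $E_*$ for expectation over the rounding.

Rounding never reverses a sign. If $\phi_j$ is the fractional part of $|u_j|/\delta$, then $\widetilde u_j$ has variance $\delta^2\phi_j(1-\phi_j)\le\delta|u_j|$. Hence
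$$
E_*\|\widetilde u\|_1=\|u\|_1,\qquad E_*\|\widetilde u-u\|_2^2\le\delta\|u\|_1 .
$$
Since $\dot h\le1/4$, the Hessian of $\ell$ is at most $(4n_1)^{-1}\sum_ix_ix_i^\top$. Expand $\ell$ about $u$. The rounding errors are centered and independent, so (S2.4) gives
$$
E_*\ell(\widetilde u)\le\ell(u)+\frac1{8n_1}\sum_iE_*\{x_i^\top(\widetilde u-u)\}^2\le\ell(u)+\frac{K^2}8\delta\|u\|_1 .
$$
Finally, $\rho(u)^2\le2\rho(\widetilde u)^2+2\|\widetilde u-u\|_2^2$. Applying (S2.3) at $\widetilde u$ and averaging yields
$$
\kappa\rho(u)^2\le\ell(u)+\Big(\frac{K^2}8+6+2\kappa\Big)\delta\|u\|_1\le\ell(u)+\lambda\|u\|_1,
$$
which is (S2.1). $\square$

### S2.2 Proof of Lemma 2

From $\dot h=h(1-h)$ we get
$$
\psi(1,t)=1+e^{-t},\qquad \psi(0,t)=-(1+e^t),
$$
which gives the first claim. Using $h(s)=e^s\{1-h(s)\}$, we obtain the exact formula
$$
E\psi(y,t)=\{1-h(s)\}(e^d-1)+h(s)(1-e^{-d}).
$$
This is a convex combination of two numbers, each within $d^2e^{|d|}$ of $d$, which gives the second claim. The third follows from $\operatorname{Var}(y)=\dot h(s)$. $\square$
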